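# Local Consistency Bounds for Decentralized POMDPs: A Complexity Threshold Between Two and Three Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Soft arc consistency gives useful bounds for a single point-based backup in a decentralized POMDP. We determine the cost of extending this relaxation to the whole horizon, where it becomes an exponentially large linear program that bounds the optimal policy value. We assume nonnegative rewards and a horizon written in unary. For three agents, approximating the bound is EXP-complete, even with binary actions and observations. For two agents, we approximate it within a factor $1+\varepsilon$ in space polynomial in the input size and $1/\varepsilon$, and we prove matching PSPACE-hardness. These results also characterize interactive proofs with polynomially many rounds in which both honest and dishonest provers use time-ordered no-signaling strategies. Two such provers recognize exactly PSPACE, which answers a question of Ito. Three recognize exactly EXP.

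**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Multiagent systems; F.1.3 [Complexity Measures and Classes]

**General Terms:** Algorithms, Theory

**Keywords:** DEC-POMDPs, soft arc consistency, no-signaling proofs

## 1. INTRODUCTION

A decentralized POMDP (DEC-POMDP) describes a team whose members share a reward but act on private observations. Optimal finite-horizon planning is NEXP-complete [4], so solvers depend on upper bounds to prune their search and to judge the policies they find. The standard bounds let the agents share information [16]. They can therefore miss most of the cost of decentralization.

Kumar and Zilberstein [15] found a better bound for the backup step of point-based dynamic programming [18]. They cast the backup as a weighted constraint satisfaction problem (WCSP) and bounded it using existential directional arc consistency (EDAC) [6]. On their benchmarks, the search became so cheap that evaluating and storing policies was the main cost. However, their bound covers one backup over a few retained sub-policies. It does not bound the value of the best complete policy. We ask whether local consistency can do so, and whether this requires exponential memory.

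The full-horizon relaxation has appeared under other names. It is built on the sequence form, which Aras and Dutech [2] applied to DEC-POMDPs. Its equations are those used for correlation plans by von Stengel and Forges [21] and for sequential no-signaling correlations by Gallego et al. [8]. Its one-step version has been used to bound team problems [17].

Complexity results have concerned the one-step case, where the agents are the provers of a one-round interactive proof. Ito [12] showed that two no-signaling provers recognize exactly PSPACE. He left more rounds open, noting that his method fails for two adaptive rounds. Kalai, Raz and Rothblum [14] reached EXP with polynomially many provers. Holden and Kalai [10] showed that $O(\sqrt{\log |\omega|})$ provers with negligible error stay within PSPACE, where $\omega$ is the input. Two provers reach EXP if the gap between acceptance and rejection may be doubly exponentially small [13].

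We show that the sequential problem has a sharp threshold. With three agents, approximating the bound is EXP-complete, even within a factor that is nearly exponential in the horizon. The reduction hides a binary search for a false claim from every pair of agents, while every constraint involves at most two of them. To our knowledge, it gives the first bounded-error no-signaling proof system for EXP with a polynomial-time verifier and a constant number of provers. Unlike in [14], it uses polynomially many rounds, and the honest provers also use no-signaling correlations.

With two agents and nonnegative rewards, polynomially many sweeps of dynamic programming approximate the bound within any fixed factor $1+\varepsilon$. The result of these sweeps can be computed in polynomial space. The algorithm also applies to adaptive verifiers, which settles Ito's question.

## 2. THE DEC-POMDP MODEL

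There are $n$ agents and a state set $S$ with initial distribution $b_0$. Agent $i$ has actions $A_i$ and observations $Z_i$. The transition probabilities $P(s'|s,a)$, observation probabilities $O(z|s',a)$ and rewards $R(s,a)\ge0$ are explicit rational tables. The horizon $T$ is written in unary. At each step the agents observe and then act. The first observation is a fixed symbol.

A *history* of agent $i$ is a sequence $h_i$ of at most $T$ observation-action pairs. A *joint history* $h$ contains one history per agent, and their lengths may differ. It is *synchronous* if the lengths are equal and *complete* if they all equal $T$. We write $\emptyset$ for the empty joint history and $h\cdot(i,z,a)$ for $h$ with $(z,a)$ appended to $h_i$.

Let $L$ be the set of complete joint histories, and let $N=|L|$. If $h\in L$ has joint observations $z^t$ and joint actions $a^t$, its weight is

$$w(h)=\sum_{s^1,\dots,s^T}b_0(s^1)\Big[\prod_{t<T}P(s^{t+1}|s^t,a^t)\,O(z^{t+1}|s^{t+1},a^t)\Big]\sum_{t\le T}R(s^t,a^t),$$

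except that $w(h)=0$ when $z^1$ is not the fixed symbol. A forward recursion computes each weight in polynomial time. The value of a deterministic joint policy is the total weight of the histories that agree with it. We denote the optimal value by $V^*$.

### 2.1 The local consistency bound

A *consistent table* is a nonnegative function $x$ on joint histories such that

$$x(\emptyset)=1,\qquad \sum_{a\in A_i}x(h\cdot(i,z,a))=x(h)\tag{1}$$

for all $h$, all $i$ with $|h_i|<T$, and all $z\in Z_i$. The *local consistency bound* is

$$V^{LC}=\max\Big\{\sum_{h\in L}w(h)x(h): x\text{ is a consistent table}\Big\}.\tag{2}$$

A single backup gives an instance of (2) with $T=1$. The actions are the retained sub-policies, and the weights are their pairwise contributions. In this case (2) is the standard linear relaxation of the WCSP in [15]. Its dual is optimal soft arc consistency, the best bound obtainable by moving costs between constraints as EDAC does [5].

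We use two properties of (1).

- **No signaling.** Once all observations are fixed, $x$ is a probability distribution over action sequences. Choose one prefix length for each agent. By repeated use of (1), the joint law of the action prefixes depends only on the observation prefixes. Conversely, the marginals of any family of distributions with this property form a consistent table.
- **Conditioning.** If $h$ is synchronous and $x(h)>0$, then the values on extensions of $h$, divided by $x(h)$, form a consistent table for the remaining steps.

A table can thus be run as a centralized randomized policy. After a synchronous history $h$ and joint observation $z$, it takes joint action $a$ with probability $x(hza)/x(h)$. Every decentralized policy also defines a table. Hence $V^*\le V^{LC}\le V^{cen}$, where $V^{cen}$ is the optimal value with shared observations.

The second inequality can have an exponential gap. Suppose agent 1 sees a fresh fair bit at every step after the first. Agent 2 sees nothing, and the team earns 1 if it guesses every bit. Then $V^{cen}=1$, whereas no signaling gives $V^{LC}=V^*=2^{-(T-1)}$.

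### 2.2 Constraint games

Our reductions use an intermediate problem. A *constraint game* lasts $\ell$ steps. At each step, every agent observes an independent fair bit and outputs a bit. There are $C$ constraints, each a predicate on at most seven bits of the transcript. The *defect* of a consistent table is the expected number of violated constraints.

**LEMMA 1.** *Fix $n$. Given a constraint game and a unary integer $H$, one can construct in polynomial time a DEC-POMDP with horizon $1+H\ell$, binary actions and observations, and total reward in $\{0,1\}$, with the following properties. If some table has defect $0$, then $V^{LC}=1$. If every table has defect at least $\delta$, then $V^{LC}\le e^{-H\delta/C}$.*

PROOF. After one idle step, the agents play $H$ episodes of the game. In each episode the environment secretly selects a uniformly random constraint. The state stores the time, the current observations, the selected constraint, its bits seen so far, and a failure flag. This takes polynomially many states. The last step pays 1 if no selected constraint was violated.

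Independent copies of a table of defect 0 form a table of value 1. Now suppose every table has defect at least $\delta$. Conditioned on the past, any table acts in the next episode as a consistent table for the game. The selected constraint is independent of the transcript, so it is violated with conditional probability at least $\delta/C$. Thus $V^{LC}\le(1-\delta/C)^H$. □

## 3. COMPLEXITY FOR THREE AGENTS

**THEOREM 1.** *Fix $n\ge3$ and $0<\zeta<1$. For $n$-agent DEC-POMDPs with unary horizon, distinguishing $V^{LC}=1$ from $V^{LC}\le2^{-T^{1-\zeta}}$ is EXP-complete. This holds with binary actions and observations and total reward in $\{0,1\}$.*

The agents will make claims about an exponentially long computation. Someone who knows that computation can locate an error by binary search and expose it at a hidden random point, as in the refereed games of Feige and Kilian [7]. Our environment knows nothing of the computation and only supplies random bits. The search therefore takes place in the analysis. Each query is split into three shares, so that no two agents can distinguish the search from random play.

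Violations must then be detectable from two agents alone. We achieve this by checking the views of a three-party computation in pairs, following Ishai et al. [11]. The computation is the protocol of Goldreich, Micali and Wigderson [9], implemented with no-signaling correlations as in [3].

### 3.1 Encoding the computation

The following is a standard arithmetization that uses Shen's linearization [20].

**LEMMA 2.** *Let $\mathcal L\in\mathrm{EXP}$. From an input $\omega$ one can compute, in polynomial time, polynomially bounded integers $k,m,d$ and a field $\mathbb F$ of characteristic 2 and polynomial size $|\mathbb F|>4d$. With $M=2^k$, there are polynomials $E_0,\dots,E_M$ on $\mathbb F^m$ of total degree at most $d$ such that:*

*(a) $E_0$ can be evaluated in polynomial time.*

*(b) For $j\ge1$, we have $E_j(u)=\Phi(j,u,E_{j-1}(u^1),E_{j-1}(u^2),E_{j-1}(u^3))$. Both $\Phi$ and the three* parents *$u^1,u^2,u^3$ of $(j,u)$ are computable in polynomial time.*

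*(c) $E_M(0)=1$ if and only if $\omega\in\mathcal L$.*

PROOF. View a one-tape machine for $\mathcal L$ as a cellular automaton of radius one on a cycle of $2^m$ cells. Choose $m$ so that $2^m$ exceeds twice the running time and the input length, and $m+1$ is a power of two. Embed the constant-size alphabet $\Sigma$ in $\mathbb F$, with blank equal to 0. Arrange that the configuration is fixed after halting, and that cell 0 then contains 1 exactly when the machine accepts. By interpolation, the local rule is a polynomial $\varphi$ of degree at most $3|\Sigma|$.

Index the cells by $\{0,1\}^m$. Let $E_0$ be the multilinear extension of the initial configuration. Only polynomially many cells are nonzero, which gives (a). The successor and predecessor of a cell are given by

$$u^+_i=u_i+\prod_{l<i}u_l,\qquad u^-_i=u_i+\prod_{l<i}(1+u_l).$$

For each multiple $j$ of $m+1$, and for $i=1,\dots,m$, define

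$$E_{j+1}(u)=\varphi\big(E_j(u^-),E_j(u),E_j(u^+)\big),$$

$$E_{j+1+i}(u)=(1+u_i)\,E_{j+i}(u|_{u_i=0})+u_i\,E_{j+i}(u|_{u_i=1}).$$

The second operation makes the polynomial linear in $u_i$. It preserves the values on $\{0,1\}^m$ and does not increase any degree. So if $E_j$ is the multilinear extension of one configuration, then $E_{j+m+1}$ is that of the next. Take $M=(m+1)2^m$ and $d=3|\Sigma|m^2$. □

### 3.2 The game

A *round* consists of listening steps followed by speaking steps. The bits an agent observes while listening form its question. The bits it outputs while speaking form its answer. All other bits are ignored.

Put $J=4k+1$ and $\tau=kJ+d+6$. Fix distinct field elements $\lambda_0=0,\lambda_1=1,\lambda_2,\dots,\lambda_d$. The game has three parts.

**Query rounds.** In round $t=1,\dots,\tau$, the XOR of the three questions encodes a layer $j_t\in\{0,\dots,M\}$ and a point $u_t\in\mathbb F^m$. Layer numbers above $M$ are read as $M$. Each agent answers with an element of $\mathbb F^2$. The three answers sum to a pair $(v_t,\kappa_t)$, which we call the *value* and the *key*.

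**Audit round.** Agent 1 receives points $r_1,\dots,r_\tau\in\mathbb F^m$ and answers $e_1,\dots,e_\tau\in\mathbb F$.

Each $t$ now gives two claims: the *query claim* $E_{j_t}(u_t)=v_t$ and the *audit claim* $E_{j_t}(r_t)=e_t+\kappa_t$. The transcript is *valid* if the following conditions hold.

1. Claims about the same layer and point agree.
2. Claims about layer 0 are true, and every claim about $E_M(0)$ gives the value 1.
3. Any claims about a point in layer $j$ and its three parents in layer $j-1$ satisfy Lemma 2(b).
4. Suppose that, for some $j,u,u',\lambda$, the last $d+2$ queries are
$$(j,u+\lambda_0u'),\ \dots,\ (j,u+\lambda_du'),\ (j,u+\lambda u').$$
Let $q$ be the polynomial of degree at most $d$ that takes the first $d+1$ of their values at $\lambda_0,\dots,\lambda_d$. Then $v_\tau=q(\lambda)$.

Validity is decidable in polynomial time. We can therefore construct a polynomial-size circuit of NAND gates for it, whose output wire $o$ is the output of a gate.

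**Proof round.** For every wire $\alpha$, agent $i$ outputs a share $\alpha_i$. For every gate and every ordered pair $(i,i')$ of distinct agents, agent $i$ outputs a bit $c_{ii'}$ and agent $i'$ outputs a bit $c'_{ii'}$. Agent 1 also outputs two bits $\bar o_2,\bar o_3$. The constraints of the game are the following equations over GF(2).

- For an input wire $\alpha$, the share $\alpha_i$ equals the corresponding transcript bit if that bit belongs to agent $i$. Otherwise it equals 0.
- For a gate with inputs $\alpha,\beta$ and output $\gamma$,
$$c_{ii'}+c'_{ii'}=\alpha_i\beta_{i'},\qquad \gamma_i=[i=1]+\alpha_i\beta_i+\sum_{i'\ne i}(c_{ii'}+c'_{i'i}).\tag{3}$$
- For the output, $\bar o_2=o_2$, $\bar o_3=o_3$ and $o_1+\bar o_2+\bar o_3=1$.

Each constraint reads at most seven bits, and these belong to at most two agents. Summing (3) gives $\sum_i\gamma_i=1+(\sum_i\alpha_i)(\sum_i\beta_i)$. If all constraints hold, the shares of each wire therefore sum to its value, and the transcript is valid.

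### 3.3 Accepting inputs

**LEMMA 3.** *If $\omega\in\mathcal L$, then some consistent table has defect 0.*

PROOF. Given all observations, sample the actions as follows. Set ignored actions to 0. Independently for each $t$, choose a uniform key $\kappa_t$. Split $(E_{j_t}(u_t),\kappa_t)$ into three uniformly random additive shares, and put $e_t=E_{j_t}(r_t)+\kappa_t$. Every claim is then true, so the transcript is valid.

In the proof round, choose all the bits $c_{ii'}$ independently and uniformly. Determine the other bits from the constraints, gate by gate. The last constraint holds because the transcript is valid.

It remains to check no signaling. Fix one prefix for each agent. We may assume that the prefixes consist of whole rounds: drop a round in which the agent has not yet spoken, and complete a round in which it has. Completing a round adds only ignored observations.

First consider the query and audit answers. They are independent across $t$. If all three prefixes contain round $t$, then they determine $(j_t,u_t)$, and they contain $r_t$ whenever they contain $e_t$. Otherwise they contain at most two answer shares of round $t$, and possibly $e_t$. These are jointly uniform. In both cases, the law depends only on observations in the prefixes.

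Now let $I$ be the set of agents whose prefixes contain the proof round. If $|I|=3$, the prefixes contain all observations. Otherwise, condition on the whole transcript before the proof round. We show that the proof bits of $I$ can be sampled using only the transcripts of $I$.

The input shares of $I$ are determined by those transcripts. Process the gates in order. If both $i$ and $i'$ lie in $I$, sample $(c_{ii'},c'_{ii'})$ from their known shares. If only one lies in $I$, its bit is uniform and independent of all bits sampled so far. Equation (3) then gives $\gamma_i$ for $i\in I$.

Only $\bar o_2,\bar o_3$ remain, in the case $1\in I$. If $|I|=2$, they follow from the two known shares and $o_1+o_2+o_3=1$. If $I=\{1\}$, they are uniform subject to that equation, because $o_2$ is masked by the fresh bit $c_{23}$ of the output gate. □

### 3.4 Rejecting inputs

Fix a consistent table $x$ with defect $\delta$. We run it on observations chosen by an *examiner*, which proceeds in blocks of steps. As a function of the current synchronous history, the examiner chooses a block length and a distribution for all observations in the block. It samples them, and the table supplies the actions. There is one restriction: in each chosen distribution, the observations of any two agents must be jointly uniform. Ordinary play of the game is one examiner.

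**LEMMA 4.** *Starting from a synchronous history $h$ with $x(h)>0$, the complete histories of any two agents have the same joint law under every examiner. In particular, every examiner that starts from $\emptyset$ produces an invalid transcript with probability at most $\delta$.*

PROOF. Consider agents 1 and 2, and suppose $\rho$ steps remain. We claim that they reach complete histories $g_1,g_2$ extending $h_1,h_2$ with probability

$$4^{-\rho}\,x(g_1,g_2,h_3)/x(h).$$

We use induction on $\rho$; the case $\rho=0$ is immediate. Let the first block have length $l$. Fix observations for it that agree with $g_1,g_2$. Let $h'$ range over the histories at the end of the block that have these observations and agree with $g_1,g_2$. They differ only in the actions of agent 3. By induction and (1), the conditional probability of reaching $g_1,g_2$ is

$$\sum_{h'}\frac{x(h')}{x(h)}\cdot4^{-(\rho-l)}\frac{x(g_1,g_2,h'_3)}{x(h')}=4^{-(\rho-l)}\frac{x(g_1,g_2,h_3)}{x(h)}.$$

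Terms with $x(h')=0$ can be omitted, since then $x(g_1,g_2,h_3')=0$. The result does not depend on the observations of agent 3 in the block. The observations of agents 1 and 2 match with probability $4^{-l}$, which proves the claim. The other pairs are symmetric.

Every constraint involves at most two agents. So the expected number of violations is $\delta$ under every examiner. An invalid transcript violates at least one constraint. □

To *ask* $(j,u)$, an examiner sends three strings that are uniform subject to their XOR encoding $(j,u)$. Any two of them are uniform and independent of $(j,u)$. Below, all unspecified observations are independent and uniform. An examiner need not be efficient, so it can test whether a claim is true.

**LEMMA 5.** *If $\omega\notin\mathcal L$, then $\delta\ge1/(2k+2)$.*

PROOF. The *main examiner* works as follows. In steps 1–3, each round is a separate block.

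1. Ask $(M,0)$. Set $lo=0$, $hi=M$ and $\hat u=0$.
2. Perform $k$ stages. In each stage, put $j=(lo+hi)/2$ and ask about $J$ independent uniform points of layer $j$. If some value is false, set $hi=j$ and let $\hat u$ be the first such point. Otherwise set $lo=j$ and call the stage *clean*.
3. Now $hi=lo+1$. Ask about the three parents of $(hi,\hat u)$ in layer $lo$. Let $u^\circ$ be the first parent with a false value, or the first parent if there is none.
4. Play the rest of the game as one block. Choose independent uniform $u'\in\mathbb F^m$ and $\lambda\in\mathbb F\setminus\{0\}$. In layer $lo$, ask about $u^\circ+\lambda_0u',\dots,u^\circ+\lambda_du'$, and then about $u^\circ+\lambda u'$. If there was a clean stage, set $r_t=u^\circ+\lambda u'$, where $t$ is the first round of the last clean stage.

The last block is allowed because $r_t$ is uniform and is independent of the shares received by any two agents.

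Let $t_\sigma$ be the first round of stage $\sigma$. Let $I_{\sigma,l}$ be the event that the first $l$ values of that stage are true. Let $B_\sigma$ be the event that the audit claim of round $t_\sigma$ is false. We bound from both sides the probability that some clean stage has a false audit claim.

*Lower bound.* Suppose the transcript is valid. The first claim is false, by condition 2 and Lemma 2(c). Step 2 therefore ends with a false claim about $E_{hi}(\hat u)$. By condition 3, the claim about $E_{lo}(u^\circ)$ is false. By condition 2, $lo>0$. Hence there is a last clean stage $\sigma$, and its layer is $lo$.

By condition 1, the polynomial $q$ in condition 4 differs at 0 from the polynomial $\xi\mapsto E_{lo}(u^\circ+\xi u')$. Unless these two polynomials agree at $\lambda$, the last value is false. In that case $B_\sigma$ holds, again by condition 1.

Both polynomials have degree at most $d$ and are determined by the history before round $\tau$. That history is independent of $\lambda$, since later observations do not affect earlier actions. So the unconditional probability that the polynomials differ but agree at $\lambda$ is at most $d/(|\mathbb F|-1)\le1/4$. With Lemma 4, this gives

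$$\Pr[\exists\sigma: I_{\sigma,J}\wedge B_\sigma]\ge 3/4-\delta.\tag{4}$$

*Upper bound.* Fix $\sigma$ and $1\le l<J$. Consider a second examiner that follows the main one through the $l$-th round of stage $\sigma$ and then finishes in a single block. In that block it chooses a uniform point $u$, asks $(j_{t_\sigma},u)$ in the next round, and sets $r_{t_\sigma}=u$. This block is allowed for the same reason as before. Write $\Pr'$ for probabilities under this examiner.

The history at which the examiners part determines $I_{\sigma,l}$, $j_{t_\sigma}$ and $\kappa_{t_\sigma}$. Given that history, $B_\sigma$ depends only on the complete history of agent 1. Lemma 4 gives

$$\Pr[I_{\sigma,l}\wedge B_\sigma]={\Pr}'[I_{\sigma,l}\wedge B_\sigma].$$

Under the second examiner, validity and $B_\sigma$ together imply that value number $l+1$ of the stage is false, by condition 1. The history through that round has the same law under both examiners. Therefore

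$$\Pr[I_{\sigma,J}\wedge B_\sigma]\le\Pr[I_{\sigma,l}\wedge B_\sigma]\le\delta+\Pr[I_{\sigma,l}\wedge\neg I_{\sigma,l+1}].$$

The events on the right are disjoint for different $l$. Averaging over $l=1,\dots,4k$ gives

$$\Pr[I_{\sigma,J}\wedge B_\sigma]\le\delta+1/(4k).$$

Summing over the $k$ stages and comparing with (4), we obtain $3/4-\delta\le k\delta+1/4$. □

PROOF OF THEOREM 1. Program (2) has exponential size, so it can be solved in exponential time. For hardness, apply Lemma 1 to the game above, using Lemmas 3 and 5. Agents beyond the third appear in no constraint and do not change the minimum defect. Since $\zeta$ is fixed, some polynomially bounded $H$ satisfies $H/((2k+2)C)\ge(1+H\ell)^{1-\zeta}$. □

## 4. APPROXIMATION FOR TWO AGENTS

In this section $n=2$. We first turn (2) into a packing problem with a single constraint that dynamic programming can evaluate. We then smooth that constraint and optimize by multiplicative updates.

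### 4.1 Local consistency as a packing problem

For a nonnegative vector $y$ indexed by $L$, put $\mu_y(h)=y(h)$ on $L$. On all other joint histories, put

$$\mu_y(h)=\max_{i,z}\sum_{a\in A_i}\mu_y(h\cdot(i,z,a)),$$

where $|h_i|<T$ and $z\in Z_i$. Write $\|y\|=\mu_y(\emptyset)$. By induction, $\max_h y(h)\le\|y\|\le\sum_h y(h)$.

The next lemma extends Claim 1 of Ito [12], who anticipated that it would hold for many rounds.

**LEMMA 6.** *For two agents and $w\ge0$, we have $V^{LC}=\max\{\langle w,y\rangle:y\ge0,\ \|y\|\le1\}$.*

PROOF. The restriction of a consistent table to $L$ has norm 1. Conversely, suppose $\|y\|\le1$. It suffices to construct a consistent table $x\ge\mu_y$. We define it in order of total history length, starting from $x(\emptyset)=1$.

Suppose that in $h$ the partner of agent $i$ has an empty history. For each $z$, the numbers $\mu_y(h\cdot(i,z,a))$ sum to at most $\mu_y(h)\le x(h)$. Raise one of them until they sum to $x(h)$, and use these as the values of $x$.

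Every remaining joint history has the form $(h_1z_1a_1,h_2z_2a_2)$. Fix $h_1,h_2,z_1,z_2$, and consider the matrix of the values of $\mu_y$, indexed by $(a_1,a_2)$. Its row sums are at most the targets $x(h_1z_1a_1,h_2)$. Its column sums are at most the targets $x(h_1,h_2z_2a_2)$. Both families of targets sum to $x(h_1,h_2)$.

The row deficits and column deficits thus have the same total. If it is positive, add to each entry the product of its row and column deficits, divided by that total. The resulting matrix meets all targets and defines $x$. Every equation in (1) is enforced by one of these two steps. □

### 4.2 The algorithm

Fix $0<\varepsilon\le1/100$. If $w=0$, the bound is 0. Otherwise rescale so that $\max_h w(h)=1$. Every complete history agrees with some deterministic policy, so $V^{LC}\ge1$.

Next raise all weights below $\varepsilon/N$ to $\varepsilon/N$. From now on $w$ denotes the raised weights and $\hat V$ their bound. Table entries are at most 1, so

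$$V^{LC}\le\hat V\le(1+\varepsilon)V^{LC},\qquad 1\le\hat V\le N.$$

Put $D=|Z_1|+|Z_2|$, $p=\lceil2T\ln D/\varepsilon\rceil$ and $\eta=\varepsilon/(16Tp)$. The *backward sweep* replaces each maximum by a $p$-norm. It starts from $\nu=y$ on $L$ and computes

$$Q(h,i,z)=\sum_a\nu(h\cdot(i,z,a)),\qquad \nu(h)=\Big(\sum_{i,z}Q(h,i,z)^p\Big)^{1/p}.\tag{5}$$

Let $f(y)=\nu(\emptyset)$. For $y>0$, the *forward sweep* starts from $g(\emptyset)=1$ and computes

$$g(h')=\sum_{h'=h\cdot(i,z,a)}g(h)\Big(\frac{Q(h,i,z)}{\nu(h)}\Big)^{p-1}.\tag{6}$$

This sum has at most two terms. By the chain rule, $g(h)=\partial f/\partial y(h)$ for $h\in L$. Define $\Gamma_y(h)=f(y)g(h)/w(h)$.

**Algorithm 1:** *ConsistencyBound*

```
1  y(h) ← 1/N for all h ∈ L;  ρ ← 0
2  repeat ⌈8(1 + ln N)/(εη)⌉ times
3      compute f(y) by Eq. 5, and Γ by Eq. 6
4      ρ ← max(ρ, ⟨w,y⟩/f(y))
5      for h ∈ L do
6          ξ(h) ← (Γ(h) − 1)/(Γ(h) + 1)
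7          y(h) ← y(h)(1 − η ξ(h))
8  return U = exp(ε) ρ/(1 − 34ε)
```

The obstacle in [12] was that dual variables can become exponentially large. The entries of $\Gamma$ can also be large, but their relative changes are small.

**LEMMA 7.** *The function $f$ is convex, monotone and positively homogeneous, and $\|y\|\le f(y)\le e^{\varepsilon}\|y\|$. If $y>0$ and $e^{-\theta}y\le y'\le e^{\theta}y$, then*

$$e^{-4Tp\theta}\,\Gamma_y\le\Gamma_{y'}\le e^{4Tp\theta}\,\Gamma_y.$$

PROOF. Sums and $p$-norms of nonnegative functions preserve the first three properties. The recursion has $2T$ levels, and each $p$-norm exceeds the corresponding maximum by a factor of at most $D^{1/p}$. This gives the comparison with $\|y\|$.

By monotonicity and homogeneity, passing from $y$ to $y'$ changes every $Q$ and $\nu$ by a factor in $[e^{-\theta},e^{\theta}]$. For $h\in L$, Eq. 6 expresses $g(h)$ as a sum of positive products, each with $2T$ factors $(Q/\nu)^{p-1}$. Hence $\ln g(h)$ changes by at most $4T(p-1)\theta$. Also, $\ln f$ changes by at most $\theta$. □

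This stability allows us to adapt the analysis of Allen-Zhu and Orecchia [1] for explicit packing programs. They split the gradient into a bounded part, handled by mirror descent, and a nonnegative remainder, paid for by the decrease in the objective.

**LEMMA 8.** *Algorithm 1 returns $U$ with $V^{LC}\le U\le(1+O(\varepsilon))V^{LC}$.*

PROOF. Let $V$ be the maximum of $\langle w,y\rangle/f(y)$ over nonzero $y\ge0$. By Lemmas 6 and 7, $e^{-\varepsilon}\hat V\le V\le\hat V$. The convex function

$$G(y)=\tfrac12f(y)^2-\langle w,y\rangle$$

has minimum $-V^2/2$ on $y\ge0$. This is attained at a point $y^*$ with $f(y^*)=V$ and $\langle w,y^*\rangle=V^2$. Define the nonnegative quantities

$$\Delta(y)=G(y)-G(y^*),\qquad K(y)=\sum_{h\in L}w(h)\Big(y(h)-y^*(h)+y^*(h)\ln\frac{y^*(h)}{y(h)}\Big),$$

and put $\Psi=\Delta+K$. Write $\langle\alpha,y\rangle_w=\sum_h w(h)\alpha(h)y(h)$. Products of vectors are taken entrywise, so that $\nabla G=w(\Gamma-1)$.

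Consider one update $y\to y'$, and write $\Gamma=\Gamma_y$. Put $\chi=\xi(\Gamma-1)$. Then

$$|\xi|\le1,\qquad \chi\ge0,\qquad \Gamma-1=2\xi+\chi,\qquad |\xi|\Gamma\le|\Gamma-1|\le2+\chi.$$

Convexity at $y$, together with $\langle\chi,y^*\rangle_w\ge0$, gives

$$\Delta(y)\le2\langle\xi,y-y^*\rangle_w+\langle\chi,y\rangle_w.\tag{7}$$

For the first term, the inequality $\ln(1-t)\ge-t-t^2$ for $|t|\le1/2$ gives

$$\eta\langle\xi,y-y^*\rangle_w\le K(y)-K(y')+\eta^2V^2.\tag{8}$$

For the second term, Lemma 7 with $\theta=2\eta$ gives $|\Gamma_{y'}-\Gamma|\le\varepsilon\Gamma$. Convexity at $y'$ then gives

$$G(y)-G(y')\ge\eta\langle\xi(\Gamma_{y'}-1),y\rangle_w\ge\eta(1-\varepsilon)\langle\chi,y\rangle_w-2\varepsilon\eta\langle w,y\rangle.\tag{9}$$

Combining (7)–(9), we get

$$\eta\Delta(y)\le2\big(\Psi(y)-\Psi(y')\big)+2\eta^2V^2+4\varepsilon\eta\langle w,y\rangle.$$

Since $\langle w,y\rangle\le Vf(y)\le f(y)^2/4+V^2$, we have $\langle w,y\rangle\le\Delta(y)+\frac32V^2$. Substituting this and using $\eta\le\varepsilon\le1/8$ yields

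$$\Delta(y)\le\frac4\eta\big(\Psi(y)-\Psi(y')\big)+16\varepsilon V^2.\tag{10}$$

The initial point $y_0$ satisfies $f(y_0)\le e^\varepsilon$. Also $y^*(h)\le f(y^*)=V\le N$ and $V\ge e^{-\varepsilon}$. Hence

$$\Psi(y_0)\le\tfrac12e^{2\varepsilon}+2V^2\ln N\le2(1+\ln N)V^2.$$

Averaging (10) over the iterations shows that some point examined in line 4 has $\Delta(y)\le17\varepsilon V^2$. At that point the final value of $\rho$ satisfies $G(y)\ge f(y)^2/2-\rho f(y)\ge-\rho^2/2$. So $\rho^2\ge(1-34\varepsilon)V^2$, and thus $(1-34\varepsilon)V\le\rho\le V$. It follows that $\hat V\le U\le e^\varepsilon\hat V/(1-34\varepsilon)$. □

### 4.3 Complexity

Algorithm 1 performs $O(T^2\log D\,\log(2N)/\varepsilon^3)$ iterations, where $\log N=T\log(|A_1||A_2||Z_1||Z_2|)$. If the tables are stored, each iteration takes $O(T^2N)$ operations, counting a power or root as one. For a single backup with a fixed joint action and given nonnegative contributions, $N\le|Z_1||Z_2|\mathsf{MaxTree}^2$, where $\mathsf{MaxTree}$ bounds the number of retained sub-policies. For fixed $\varepsilon$, the operation count is then nearly linear in the size of the WCSP.

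Over the full horizon the tables are exponentially large, but they need not be stored.

**THEOREM 2.** *For two-agent DEC-POMDPs with nonnegative rewards and unary horizon, a deterministic algorithm computes $U$ with $V^{LC}\le U\le(1+\varepsilon)V^{LC}$ in space polynomial in the input size and $1/\varepsilon$. Distinguishing $V^{LC}=1$ from $V^{LC}\le1/2$ is PSPACE-complete.*

PROOF. The multiplier in line 7 equals $((1-\eta)\Gamma+1+\eta)/(\Gamma+1)$. The algorithm is therefore a circuit on positive numbers that uses sums, products, quotients, maxima, and powers and roots of order at most $p$. Expand long sums and maxima into balanced binary trees. The depth $\Lambda$ and the length of a gate's address are then polynomial in $T$, $\log N$ and $1/\varepsilon$.

Use floating-point numbers, and measure error by $|\ln(\text{computed}/\text{exact})|$. Each gate multiplies the largest incoming error by at most $p$ and adds a rounding error. Mantissas of $O(\Lambda\log p+\log(1/\varepsilon))$ bits thus give a final error of at most $\varepsilon$. Each gate also increases the absolute logarithm of a value by at most a factor $p$ and an additive constant. So the exponents have polynomially many bits.

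Evaluate the circuit depth first, recomputing a gate or weight whenever it is needed. The stack has $\Lambda$ frames of polynomial size. Multiply the result by $e^\varepsilon$, rounding up, to keep it an upper bound, and undo the rescaling of the weights. By Lemma 8, running this procedure with a sufficiently small constant multiple of $\varepsilon$ proves the first statement.

For hardness, take a public-coin interactive proof for PSPACE with perfect completeness and soundness $1/2$ [19, 20]. Make it a constraint game in which agent 1 observes the coins and outputs the prover's messages. At the end, agent 1 outputs the wire values of the verifier's decision circuit. The constraints check the inputs, the gates and the output.

The marginal of any table on agent 1 is an ordinary randomized prover. Hence the minimum defect is 0 on accepted inputs and at least $1/2$ on rejected inputs. Apply Lemma 1 with $H=2C$. □

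## 5. NO-SIGNALING PROOFS

Consider a polynomial-time verifier that exchanges messages with $n$ provers over polynomially many rounds. It may use private coins and adapt its questions to earlier answers. The provers, honest or not, may use any consistent table, with questions as observations and answers as actions. These are the time-ordered no-signaling strategies of [8, Definition 1]. Let $\mathrm{MIP}^{ns}(n,\mathrm{poly})$ be the class of languages recognized with completeness $2/3$ and soundness $1/3$.

**COROLLARY 1.** *We have $\mathrm{MIP}^{ns}(2,\mathrm{poly})=\mathrm{PSPACE}$. For every fixed $n\ge3$, we have $\mathrm{MIP}^{ns}(n,\mathrm{poly})=\mathrm{EXP}$.*

PROOF. Let $w(h)$ be the probability that the verifier, when given the answers in $h$, asks the questions in $h$ and accepts. The best acceptance probability is then (2). Each weight is computable in polynomial space, and $\log N$ is polynomial. Solving (2) gives containment in EXP. For two provers, the proof of Theorem 2 gives containment in PSPACE, because its space depends on the alphabets only through their logarithms.

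One prover already recognizes PSPACE [19]. For EXP, the verifier plays the episodes of Section 3 and accepts if no constraint is violated. This gives perfect completeness and exponentially small soundness error, with independent uniform questions. □

## 6. CONCLUSION

We determined the complexity of extending arc consistency from one backup to the whole planning problem, for nonnegative rewards and a unary horizon. With two agents, a partial table satisfying the packing constraint can always be completed, and the bound can be approximated in polynomial space. With three agents, constraints on pairs can enforce an exponentially long computation. No polynomial-space algorithm then approximates the bound within a constant factor unless PSPACE = EXP.

These results concern the bound itself. The two-agent algorithm takes exponential time and does not produce a policy, and we have not evaluated it experimentally. The table in Lemma 3 need not come from a decentralized policy, so Theorem 1 does not rule out a different polynomial-space bound between $V^*$ and $V^{LC}$. Whether such a bound exists for three agents remains open.
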